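\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\ul}[1]{\langle #1\rangle}
\DeclareMathOperator{\DoF}{DoF}
\DeclareMathOperator{\hgt}{ht}
\allowdisplaybreaks

\title{On the Leading Term of the Gap to $K/2$ Degrees-of-Freedom in Gaussian Interference Channels with Algebraic Cross Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Etkin and Ordentlich proved that a fully connected, real, scalar Gaussian interference channel with $K\ge3$ users and rational gains has fewer than $K/2$ degrees-of-freedom. We find the leading term of this loss for gains of large height. Normalize the channel matrix, fix algebraic cross gains, and let $N$ be the least height of a direct gain lying in the field that they generate. We show that the loss is $(\gamma+o(1))/(2\log N)$ as $N\to\infty$, where $\gamma>0$ is the value of an explicit finite convex program over the places of that field. We solve the program for three users. We also show that, for fixed $K\ge3$ and $B\to\infty$, the smallest loss among channels with non-zero integer gains of magnitude at most $B$ is
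\[
(1+o(1))\,\frac{K(K-2)}{8(K-1)}\cdot\frac{\log(K-1)}{\log B}.
\]
The converses rest on an entropy power inequality for extremal discrete inputs. They give no rate for the error terms.
\end{abstract}

\section{Introduction}

In a $K$-user Gaussian interference channel (GIFC), $K$ transmitters send independent messages over a shared linear medium, and each receiver must extract one of them from a noisy superposition of all the signals. At high power $P$ the sum capacity is measured in multiples of $\frac12\log P$, and the multiple is called the degrees-of-freedom. If the channel is fully connected, meaning that no gain is zero, this number is at most $K/2$~\cite{HN}. Interference alignment attains the bound for varying channels~\cite{CJ} and for almost all constant ones~\cite{MGMK}.

Etkin and Ordentlich~\cite{EO} discovered that the answer for a given constant channel depends on arithmetic. Rational cross gains with irrational algebraic direct gains give $K/2$, while for $K\ge3$ every fully connected rational matrix gives strictly less. Wu, Shamai and Verd\'u~\cite{WSV} found a formula in terms of information dimension. They also proved an entropy inequality for sums of dilates, analogous to Bukh's inequality for sets~\cite{Bukh}, which shows that the loss is at least of order $1/\log B$ for integer gains of magnitude at most $B$. Stotz and B\"olcskei~\cite{SB} restated the formula in terms of Shannon entropy, and related its evaluation at rational matrices to open problems in additive combinatorics. G\"ul, Stotz, Jafar, B\"olcskei and Shamai~\cite{Gul} gave an algebraic condition for $1/2$ degree-of-freedom per user that is always sufficient and is necessary for almost all matrices.

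The converses in these works chain together sumset or entropy inequalities, and they lose constant factors along the way. In this paper we determine the leading term of the loss, including its dependence on the cross gains.

Let $H=(h_{ij})$ be a real $K\times K$ matrix, where $h_{ij}$ is the gain from transmitter $j$ to receiver $i$ (the transpose of the convention in~\cite{EO}). Over a block of length $n$, receiver $i$ observes $\mb y_i=\sum_jh_{ij}\mb x_j+\mb z_i$. The noise $\mb z_i$ is standard Gaussian and the codewords satisfy $\|\mb x_j\|_2^2\le nP$. With $C_\Sigma(H,P)$ the sum capacity,
\[
\DoF(H)=\limsup_{P\to\infty}\frac{C_\Sigma(H,P)}{\frac12\log P}.
\]
Logarithms are to the base two. Throughout, $K\ge3$ and $H$ is fully connected.

Scaling rows and columns by non-zero numbers preserves $\DoF(H)$~\cite[Lemma~1 and its footnote]{EO}. Such scalings bring $H$ to a unique \emph{normalized} form, in which
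\[
h_{1j}=h_{j1}=1\quad(j\ge2),\qquad h_{23}=1 .
\]
A rational matrix has a rational normalized form. Let $G=(h_{ij})_{i\ne j}$ be the cross gains of a normalized matrix. When they are algebraic, let $F\subset\R$ be the number field that they generate, and put
\[
N(H)=\min\{\hgt(h_{ii}):h_{ii}\in F\},
\]
with $\min\emptyset=\infty$. Here $\hgt$ is the absolute multiplicative Weil height. For a fraction in lowest terms, $\hgt(p/q)=\max\{|p|,|q|\}$.

\begin{theorem}\label{thm:fixed}
Fix $K\ge3$ and normalized, non-zero, real algebraic cross gains $G$. As $N(H)\to\infty$, uniformly over the non-zero real direct gains,
\[
\DoF(H)=\frac K2-\frac{\gamma(G)+o(1)}{2\log N(H)},
\]
where $\gamma(G)$ is given in Definition~\ref{def:gamma}. Moreover $\gamma(G)\ge\frac K4\log(K-1)$, with equality if all cross gains are $\pm1$.
\end{theorem}

\begin{theorem}\label{thm:integer}
Fix $K\ge3$. As $B\to\infty$, the maximum of $\DoF(H)$ over all $K\times K$ matrices with non-zero integer entries of magnitude at most $B$ is
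\[
\frac K2-(1+o(1))\,\frac{K(K-2)}{8(K-1)}\cdot\frac{\log(K-1)}{\log B}.
\]
\end{theorem}

For three users the constant in Theorem~\ref{thm:fixed} has a closed form.

\begin{corollary}\label{cor:three}
Fix coprime non-zero integers $p,q$. Among fully connected three-user channels with $h_{13}h_{32}h_{21}/(h_{12}h_{23}h_{31})=p/q$,
\[
\DoF(H)=\frac32-\frac{3\log\big(|p|^{2/3}+|q|^{2/3}\big)+o(1)}{8\log N}
\]
as $N\to\infty$, where $N$ is the least height of a rational direct gain in the normalized form of $H$.
\end{corollary}

Theorem~\ref{thm:integer} is the asymptotically optimal form of the strict inequality in~\cite[Theorem~2]{EO} and of its logarithmic refinement in~\cite{WSV}. Theorem~\ref{thm:fixed} describes how channels with a loss approach those with $N(H)=\infty$, for which $\DoF(H)=K/2$ is known~\cite[Theorem~1]{Gul}. The constant $\gamma(G)$ depends on the $p$-adic sizes of the cross gains and on all their Galois conjugates.

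The closest analogue in additive combinatorics concerns sum-difference exponents, where the variables may be dependent. Tao~\cite{Tao25} found a logarithmic rate of convergence for three slopes and conjectured its leading constant. Li~\cite{Li} found the order of the rate for any fixed number of slopes. Discretized continuous laws are used as constructions in~\cite{Tao25,Gauss}, and we use them in the same way. Our converse borrows the idea of minimizing an entropy functional and testing the minimizer against sums and fibers from Gowers, Green, Manners and Tao~\cite{GGMT}. It is also related to the doubling argument of Geng and Nair~\cite{GN}, and one step uses a martingale modeled on Ar\i kan's polarization process~\cite{Ari}. Tao's discrete entropy power inequality~\cite{Tao10} gives an entropy gain of about half a bit. We need a gain proportional to an effective dimension of the inputs, together with a decomposition of this gain over the places of $F$.

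Section~\ref{sec:notation} defines $\gamma(G)$ and gives its dual form. Section~\ref{sec:achieve} constructs the inputs. Section~\ref{sec:converse} proves the converse and completes both theorems. Section~\ref{sec:example} treats three users, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and definitions}\label{sec:notation}

We write $\Ent$ for entropy and $h$ for differential entropy. \emph{Inputs} are independent, finitely supported, real random variables $X=(X_1,\dots,X_K)$. For inputs $X$ we put
\[
I_i=\sum_{j\ne i}h_{ij}X_j,\qquad Y_i=h_{ii}X_i+I_i .
\]

We use standard facts about number fields and heights; see~\cite{BG}. Let $F$ have degree $D$, ring of integers $\mc O$ and integral basis $\omega_1,\dots,\omega_D$. At a place $v$, let $|\cdot|_v$ extend the usual real or $p$-adic absolute value of $\Q$, and let $n_v=[F_v:\Q_v]/D$. Then $\sum_{v\mid\infty}n_v=1$, and the product formula reads $\sum_vn_v\log|a|_v=0$ for $a\in F^*$. The height of a tuple is
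\[
\hgt(c_1,\dots,c_m)=\prod_v\max_i|c_i|_v^{n_v}.
\]
It is unchanged by scaling the tuple. The height of a number $a$ is that of the pair $(1,a)$.

\begin{lemma}\label{lem:scale}
There are positive integers $A,C$, depending only on $F$, with the following property. Every tuple $w$ in $F^*$ has a scalar multiple $(c_1,\dots,c_m)\in\mc O^m$ whose entries generate an ideal containing $A$ and satisfy
\[
C^{-1}\hgt(w)\le\max_i|c_i|_v\le C\hgt(w)\qquad\text{for all }v\mid\infty .
\]
\end{lemma}

\begin{proof}
Scale $w$ so that it generates one of finitely many fixed integral representatives of the ideal classes. The finite places then contribute a factor to the height that is bounded above and below. By Dirichlet's unit theorem, a further scaling by a unit makes the archimedean maxima equal up to bounded factors.
\end{proof}

Let $\|\cdot\|_v$ denote the Euclidean norm of a real vector if $v\mid\infty$, and its maximum norm otherwise.

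\begin{definition}\label{def:gamma}
For a family $s=(s_{j,v})$ of real numbers, indexed by users and places and with finitely many non-zero terms, let
\[
x_j(s)=\sum_vn_vs_{j,v},\qquad
y_i(s)=\sum_vn_v\log\big\|\big(|h_{ij}|_v2^{s_{j,v}}\big)_{j\ne i}\big\|_v .
\]
Then
\[
\gamma(G)=\inf_s\sum_{i=1}^K\max\{y_i(s),-x_i(s)\}.
\]
\end{definition}

One should think of $2^{s_{j,v}}$ as the width of constellation $j$ at the place $v$. Then $x_j$ and $y_i$ measure the entropies of the signal and of the interference.

Let $S$ be a finite set of places containing the archimedean places, the places above $2$, and all places at which some cross gain has absolute value different from $1$. A \emph{weight system} is a family $\lambda=(\lambda^v)_{v\in S}$ of non-negative $K\times K$ matrices with zero diagonal such that, for one vector $\mu\in[0,1]^K$, every $\lambda^v$ has row sums $\mu_i$ and column sums $1-\mu_j$. Necessarily $\sum_i\mu_i=K/2$. With terms of zero weight omitted, put
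\[
\kappa(\lambda)=\sum_{v\in S}n_v\sum_{i\ne j}\lambda^v_{ij}\log|h_{ij}|_v
+\frac12\sum_{v\mid\infty}n_v\sum_{i\ne j}\lambda^v_{ij}\log\frac{\mu_i}{\lambda^v_{ij}} .
\]

\begin{lemma}[Dual form]\label{lem:dual}
We have $\gamma(G)=\max_\lambda\kappa(\lambda)\ge\frac K4\log(K-1)$. The last inequality is an equality if all cross gains are $\pm1$.
\end{lemma}

\begin{proof}
Write $\max\{y_i,-x_i\}$ as the maximum of $\mu_iy_i-(1-\mu_i)x_i$ over $\mu_i\in[0,1]$. For positive numbers $t_j$, the quantity $\log\|(t_j)\|_v$ is a maximum over probability vectors $\alpha$. The function maximized is $\sum_j\alpha_j\log t_j$ at a finite place, and $\sum_j\alpha_j(\log t_j-\frac12\log\alpha_j)$ at an archimedean one. Put $\lambda^v_{ij}=\mu_i\alpha_j$. For $s$ supported on $S$, the objective in Definition~\ref{def:gamma} becomes the maximum of
\[
\kappa(\lambda)+\sum_{v\in S}\sum_jn_vs_{j,v}\Big(\sum_i\lambda^v_{ij}-(1-\mu_j)\Big)
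\]
over the compact convex set of $(\mu,\lambda)$ satisfying the row constraints. This function is continuous and concave in $(\mu,\lambda)$, and affine in $s$. By the minimax theorem~\cite{Sion} we may take the infimum over $s$ first, which enforces the column constraints. Enlarging $S$ does not change $\max\kappa$, since a new place contributes zero and can reuse an old matrix. This proves the formula.

The weights $\lambda^v_{ij}=1/(2K-2)$ give $\kappa=\frac K4\log(K-1)$ by the product formula. If the cross gains are $\pm1$, this value is attained by $s_{j,\infty}=-\frac14\log(K-1)$ and $s_{j,v}=0$ elsewhere.
\end{proof}

\section{GIFCs with nearly $K/2$ degrees-of-freedom}\label{sec:achieve}

This section proves the lower bound in Theorem~\ref{thm:fixed}. Each user draws its symbol from a discretized Gaussian on a fractional ideal of $F$. When the width is a small multiple of $N(H)$, signal and interference can be separated exactly, because a collision would show that a direct gain has small height. Time sharing supplies fractional valuations for the ideals. The following result turns these entropy estimates into codes.

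\begin{lemma}[{\cite[Proposition~1]{SB}}]\label{lem:SB}
For every real $H$, all inputs $X$ and every $M>0$,
\[
\DoF(H)\ge\frac1M\sum_i\big[\min\{\Ent(Y_i),M\}-\min\{\Ent(I_i),M\}\big].
\]
\end{lemma}

\begin{lemma}\label{lem:achieve}
Fix $G$ as in Theorem~\ref{thm:fixed}. As $N\to\infty$, uniformly over $H$ with cross gains $G$ and $N(H)\ge N$,
\[
\DoF(H)\ge\frac K2-\frac{\gamma(G)+o(1)}{2\log N}.
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. At each finite place write $\log|F^*|_v=\varpi_v\Z$ with $\varpi_v>0$. First consider a family $s$ with $s_{j,v}\in\varpi_v\Z$ at all finite places. Define fractional ideals
\[
\mathfrak a_j=\{a\in F:|a|_v\le2^{s_{j,v}}\text{ for all }v\nmid\infty\},\qquad
\mathfrak b_i=\sum_{j\ne i}h_{ij}\mathfrak a_j .
\]
They are lattices in $\prod_{v\mid\infty}F_v=\R^D$. If $c_F$ is the covolume of $\mc O$, their covolumes are
\[
c_F\prod_{v\nmid\infty}2^{-Dn_vs_{j,v}}
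\qquad\text{and}\qquad
c_F\prod_{v\nmid\infty}\Big(\max_{j\ne i}|h_{ij}|_v2^{s_{j,v}}\Big)^{-Dn_v}.
\]

Let $\xi$ be a standard Gaussian in $\R^D$, conditioned on a centered ball large enough that $h(\xi)\ge\frac D2\log(2\pi e)-\epsilon$. Its covariance is at most the identity. Obtain $\xi_j$ from an independent copy of $\xi$ by multiplying the component in $F_v$ by $2^{s_{j,v}}$. Let $X_j\in\mathfrak a_j\subset\R$ be the rounding of $L\xi_j$ by means of a fixed bounded fundamental domain. Put $E=D\log L+\frac D2\log(2\pi e)-\log c_F$. For large $L$,
\begin{equation}\label{eq:entropies}
\Ent(X_j)\ge E+Dx_j(s)-\epsilon,\qquad \Ent(I_i)\le E+Dy_i(s)+\epsilon .
\end{equation}
The first bound holds because $h(L\xi_j\mid X_j)$ is at most the logarithm of the covolume of $\mathfrak a_j$. For the second, add to $I_i$ an independent uniform point of a fundamental domain of $\mathfrak b_i$. The differential entropy of the sum is $\Ent(I_i)$ plus the logarithm of the covolume. The sum is within $O(1)$ of $L\sum_{j\ne i}h_{ij}\xi_j$, whose real coordinates at $v$ have variance at most $L^2\sum_{j\ne i}|h_{ij}|_v^22^{2s_{j,v}}$. The Gaussian maximum entropy bound now gives~\eqref{eq:entropies}.

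Suppose that two different values of $(X_i,I_i)$ give the same $Y_i$. Then $h_{ii}=b/a$ with non-zero $a\in\mathfrak a_i$ and $b\in\mathfrak b_i$ of archimedean size $O(L)$. So $h_{ii}\in F$ and $\hgt(h_{ii})=O(L)$. Taking $L=cN$ with a small $c=c(G,s,\epsilon)>0$ excludes this, and then
\begin{equation}\label{eq:separate}
\Ent(Y_i)=\Ent(X_i)+\Ent(I_i).
\end{equation}

Now choose a general $s$ whose objective is less than $\gamma(G)+\epsilon$. By continuity we may assume that $s_{j,v}\in(\varpi_v/T)\Z$ at all finite places, for some positive integer $T$. For $0\le t<T$, let $s^t$ agree with $s$ at the archimedean places, and put
\[
s^t_{j,v}=\varpi_v\lfloor s_{j,v}/\varpi_v+t/T\rfloor
\]
at the others. The average of $\lfloor x+t/T\rfloor$ over $t$ is $x$ when $Tx\in\Z$, and the floor commutes with maxima. Hence the averages of $x_j(s^t)$ and $y_i(s^t)$ are $x_j(s)$ and $y_i(s)$.

Construct independent inputs $X^t$ for the families $s^t$, with a common $L=cN$. Put $X_j=\sum_t\zeta_tX^t_j$, where the real numbers $\zeta_t$ are linearly independent over the field generated by all entries of $H$. All the entropies add. Thus~\eqref{eq:separate} holds, and~\eqref{eq:entropies} holds with its right sides multiplied by $T$. By~\eqref{eq:separate}, the $i$th term in Lemma~\ref{lem:SB} is at least $\min\{\Ent(X_i),M-\Ent(I_i)\}$. With $M=2TE$ we obtain
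\[
\DoF(H)\ge\frac K2-\frac{D(\gamma(G)+\epsilon)+K\epsilon}{2E}.
\]
Since $E=D\log N+O(1)$ and $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\section{Upper bounds on the degrees-of-freedom}\label{sec:converse}

We begin with an outline. A code that comes close to $K/2$ degrees-of-freedom gives discrete inputs with two properties. A weighted excess $\Phi$ of interference entropy over signal entropy is small, while dilation by any direct gain moves the inputs far in an entropic distance. The main lemma gives the sharp relation between these two quantities.

To prove it we replace a sequence of counterexamples by an extremal one. Entropies of linear forms in the extremal inputs are governed by two numbers $r\ge\rho$, both of which behave like a dimension. An entropy power inequality holds with dimension $r$, and a linear form of large height $N$ raises entropy by about $\rho\log N$. The large displacement forces $\rho$ to be large. We then split entropy into one term for each place in $S$ and bound $\Phi$ from below place by place.

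\subsection{Supporting information theoretic results}

The next lemma is a variant of the converses in~\cite{WSV,SB}. We include a proof of the form that we need.

\begin{lemma}\label{lem:discrete}
Suppose that the cross gains of $H$ lie in a number field $F\subset\R$. For every $\epsilon>0$ there are inputs $X$ and a number $M>0$ such that the numbers
\[
R_i=\min\{\Ent(Y_i),M\}-\Ent(I_i)
\]
satisfy $\sum_iR_i\ge(\DoF(H)-\epsilon)M$.
\end{lemma}

\begin{proof}
Implied constants depend only on $H$ and $F$. By Fano's inequality, there are arbitrarily large $P$ and codes of some length $n$ with $\sum_iI(\mb x_i;\mb y_i)\ge(\DoF(H)-\epsilon/2)M$, where $M=\frac n2\log P$.

Since $\mc O$ is a lattice in $\prod_{v\mid\infty}F_v$, every real number is within $O(1)$ of an element of $\mc O$ whose images under the other embeddings of $F$ are $O(1)$. Round every symbol of $\mb x_j$ in this way to get $\mb X_j$, and form $\mb I_i$ and $\mb Y_i$ from these vectors. A non-zero difference of two possible coordinates of $\mb I_i$ has bounded denominator and is bounded under the other embeddings. Taking its norm shows that its magnitude is at least a constant $c>0$.

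Let $\mb A$ be finitely supported, let $\mb e$ have coordinates $O(1)$, and let $\mb z$ be standard Gaussian and independent of $(\mb A,\mb e)$. Then $\mb w=\mb A+\mb e+\mb z$ satisfies
\[
h(\mb w)=\Ent(\mb A)-\Ent(\mb A\mid\mb w)+O(n),
\]
because $h(\mb w\mid\mb A)=O(n)$. If the possible coordinates of $\mb A$ are $c$-separated, then $\Ent(\mb A\mid\mb w)=O(n)$. Indeed, $\mb A$ is determined by $\mb w$ and the integer vector $\lfloor(\mb A-\mb w)/c\rfloor$, whose coordinates have bounded second moments.

These facts and the power constraint give
\[
I(\mb x_i;\mb y_i)=h(\mb y_i)-h(\mb y_i-h_{ii}\mb x_i)\le\min\{\Ent(\mb Y_i),M\}-\Ent(\mb I_i)+O(n).
\]
Take $P$ large enough to absorb the errors. Finally, apply a linear map $\R^n\to\R$ that is injective on all the finite supports involved.
\end{proof}

\subsection{Supporting results from additive combinatorics}

A \emph{conditioned variable} $U$ is a finitely supported random pair consisting of a value in $\R^k$ and some side information. Unless stated otherwise, $k=1$. We write $\Ent(U)$ for the conditional entropy of the value given the side information. Linear maps act on the value.

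Take independent copies of $U$ and $V$, with values $u$ and $v$. The \emph{sum} $U\oplus V$ has value $u+v$ and keeps both pieces of side information. The \emph{fiber} $U\wedge V$ has value $u$, and its side information consists of both pieces together with $u+v$. By the chain rule,
\begin{equation}\label{eq:chain}
\Ent(U\oplus V)+\Ent(U\wedge V)=\Ent(U)+\Ent(V).
\end{equation}
We write $m\star U$ for the sum of $m$ independent copies of $U$. For a tuple $w=(c_1,\dots,c_m)$ we put $wU=c_1U\oplus\dots\oplus c_mU$, omitting zero entries.

We identify two conditioned variables if their conditional laws, taken modulo translation, have the same distribution. Entropy and all the operations above respect this identification, and $V\wedge U=-(U\wedge V)$. We call $U$ \emph{symmetric} if $U=-U$. The variable $U\oplus(-U)$ is always symmetric. Dilates, sums and fibers of symmetric variables are symmetric. Finally, put
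\[
\Delta(U\|V)=\Ent(U\oplus V)-\Ent(V),\qquad d(U,V)=\tfrac12\big(\Delta(U\|V)+\Delta(V\|U)\big).
\]
The following rules are standard entropic sumset calculus; compare~\cite{Tao10,GGMT}.

\begin{lemma}\label{lem:calc}
Conditioned variables satisfy the following.
\begin{enumerate}
\item[(a)] $\Delta(U\|V)\ge\max\{0,\Ent(U)-\Ent(V)\}$ and $\Delta(U\|V\oplus W)\le\Delta(U\|V)$.
\item[(b)] $\Delta(U\oplus V\|W)\le\Delta(U\|W)+\Delta(V\|W)$. Both $\Delta$ and $d$ satisfy the triangle inequality.
\item[(c)] $\Delta(AU\|AV)\le\Delta(U\|V)$ for a linear map $A$, with equality if $A$ is invertible. If $V$ is a vector of independent conditioned variables $V_l$, and $U_l$ are the coordinates of $U$, then $\Delta(U\|V)\le\sum_l\Delta(U_l\|V_l)$.
\item[(d)] $\Delta(-U\|U)\le2\Delta(U\|U)$.
\item[(e)] Both $d(U,U\oplus V)$ and $d(U,U\wedge V)$ are at most $3d(U,V)$.
\item[(f)] (Fibring.) For scalars $c_l$,
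\[
\Ent\Big(\bigoplus_lc_l(U_l\oplus V_l)\Big)+\Ent\Big(\bigoplus_lc_l(U_l\wedge V_l)\Big)\le\Ent\Big(\bigoplus_lc_lU_l\Big)+\Ent\Big(\bigoplus_lc_lV_l\Big).
\]
In particular,
\begin{equation}\label{eq:fibd}
d(U_1\oplus V_1,U_2\oplus V_2)+d(U_1\wedge V_1,U_2\wedge V_2)\le d(U_1,U_2)+d(V_1,V_2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We suppress the side information. Since $\Delta(U\|V)=I(u;u+v)$, non-negativity of mutual information and data processing give (a) and the first part of (c). The second inequality in (a) is that of Kaimanovich and Vershik~\cite{KV}. The rest of (c) is subadditivity of entropy. Part (b) follows from (a) and
\[
\Delta(U\|W)\le\Delta(U\oplus V\|W)=\Delta(U\|V\oplus W)+\Delta(V\|W).
\]
Part (d) is the entropic Ruzsa triangle inequality~\cite{Tao10}, in the form $\Ent(u-u')+\Ent(u'')\le\Ent(u+u'')+\Ent(u'+u'')$ for independent variables.

For (e), let $\sigma=\Delta(U\|U)\le2d(U,V)$. Parts (a) and (b) give $\Delta(U\|U\oplus V)\le\sigma$ and $\Delta(U\oplus V\|U)\le\sigma+\Delta(V\|U)$. Conditioning reduces entropy, so $\Delta(U\wedge V\|U)\le\sigma$. Then~\eqref{eq:chain} gives $\Delta(U\|U\wedge V)\le\sigma+\Delta(U\|V)$.

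For (f), put $a=\sum c_lu_l$ and $b=\sum c_lv_l$. Then
\[
\Ent(a)+\Ent(b)=\Ent(a+b)+\Ent(a\mid a+b)\ge\Ent(a+b)+\Ent(a\mid(u_l+v_l)_l).
\]
Together with~\eqref{eq:chain}, this also gives~\eqref{eq:fibd}.
\end{proof}

\subsection{Main lemma}

We treat two settings together, one for each theorem. In both, $K$ is fixed and $G$ is normalized.
\begin{enumerate}
\item[(A)] $G$ is fixed and algebraic, and generates $F$. A weight system $\lambda$ with positive off-diagonal entries is fixed, and $\kappa=\kappa(\lambda)$. The list $e_1,\dots,e_J$ is an integral basis of $F$.
\item[(B)] $G$ is arbitrary, and we put $F=\Q$. The weights are $\lambda_{ij}=1/(2K-2)$, so $\mu_i=1/2$, and $\kappa=\frac K4\log(K-1)$. The list $e_1,\dots,e_J$ is a fixed list of Laurent monomials, evaluated at the cross gains.
\end{enumerate}
Constants may depend on the fixed data. In setting (B) they do not depend on $G$. A non-zero real number has \emph{size at most $N$} if it equals
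\[
\frac{\sum_lp_le_l}{\sum_lq_le_l}\qquad\text{with }p_l,q_l\in\Z,\quad|p_l|,|q_l|\le N,
\]
where the denominator is non-zero.

For a tuple $U=(U_1,\dots,U_K)$ of conditioned variables, put $I_i(U)=\bigoplus_{j\ne i}h_{ij}U_j$ and
\begin{equation}\label{eq:Phi}
\Phi(U)=\sum_i\mu_i\Ent(I_i(U))-\sum_j(1-\mu_j)\Ent(U_j)=\sum_{i\ne j}\lambda_{ij}\big[\Ent(I_i(U))-\Ent(U_j)\big].
\end{equation}
In setting (A), the last expression may use any one of the matrices $\lambda^v$. Each of its terms is non-negative.

A \emph{form} is an expression $L(U)=c_1U_{j_1}\oplus\dots\oplus c_mU_{j_m}$ with $m\ge1$, in which each $c_l$ is an element of $F^*$ times a Laurent monomial in the cross gains. There are countably many forms.

\begin{lemma}\label{lem:near}
For each form $L$ there is a constant $C_L$ such that $d(L(U),U_1)\le C_L\Phi(U)$ for all $U$.
\end{lemma}

\begin{proof}
By~\eqref{eq:Phi}, $d(h_{ij}U_j,h_{il}U_l)=O(\Phi)$ for distinct $i,j,l$. Rows $1$ and $2$ and the triangle inequality give $d(U_j,U_1)=O(\Phi)$ for every $j$. Put $g(c)=\Delta(cU_1\|U_1)$, which equals $d(cU_1,U_1)$ for $c\ne0$. Every row contains a cross gain equal to $1$, so $g(h_{ij})=O(\Phi)$ for $i\ne j$. Lemma~\ref{lem:calc} gives
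\[
g(ab)\le g(a)+g(b),\quad g(1/a)=g(a),\quad g(-1)\le2g(1),\quad g(a+b)\le g(a)+g(b)+2g(1).
\]
For the last inequality, part (c) bounds $\Delta((a+b)U_1\|U_1\oplus U_1)$ by $g(a)+g(b)$, and part (b) does the rest. (Compare~\cite[Proposition~2.1]{Tao25}.) Hence $g(c_l)=O(\Phi)$ for each coefficient of $L$. Parts (a) and (b) finish the proof.
\end{proof}

\begin{lemma}[Main lemma]\label{lem:main}
In either setting, for every $\epsilon>0$ there is $N_0$ such that, for all $N\ge N_0$, all $a$ of size at most $N$ and all inputs $X$,
\[
\kappa\,\Delta(aX_1\|X_1)\le(1+\epsilon)\,\Phi(X)\log N .
\]
\end{lemma}

\begin{proof}
Suppose that there is a sequence of counterexamples, indexed by $n$, with $N\to\infty$. We suppress the index. Thus $N$, $a$, all conditioned variables, and in setting (B) also $G$, are sequences. Forms and elements of $F$ do not vary with $n$ unless we say so.

Put $u=\Delta(aX_1\|X_1)/\log N$, which is positive. Fix a non-principal ultrafilter $\mc U$ on the positive integers. For a real sequence $t$ write $\ul t=\lim_{\mc U}t/u$. Our assumption gives $\kappa>0$ and $\ul{\Phi(X)}\le\kappa/(1+\epsilon)$. We shall prove that $\ul{\Phi(X)}\ge\kappa$.

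\medskip\noindent\emph{Step 1: extremal inputs.}
Let $\mc C$ be the class of sequences of $K$-tuples $U$ such that
\[
\ul{\Phi(U)}<\infty,\qquad\ul{d(U_1,X_1)/\log N}=0 .
\]
It contains $X$ by Lemma~\ref{lem:near}. Let $f_0=\Phi$, and let $f_1,f_2,\dots$ list the functionals $\Ent(L(U))-\Ent(U_1)$ for all forms $L$. By Lemma~\ref{lem:near}, $|f_k|\le C_k\Phi$. Apply operations to tuples componentwise. Then~\eqref{eq:chain} and fibring give
\begin{equation}\label{eq:super}
f_k(U\oplus V)+f_k(U\wedge V)\le f_k(U)+f_k(V),\qquad f_k(cU)=f_k(U)\quad(c\in F^*).
\end{equation}
By~\eqref{eq:super} with $k=0$, Lemma~\ref{lem:calc}(e) and Lemma~\ref{lem:near}, the class $\mc C$ is closed under $\oplus$, $\wedge$ and dilation by $F^*$.

The class also has the following compactness property. If $U^{(1)},U^{(2)},\ldots\in\mc C$ and $\ul{f_0(U^{(m)})}$ converges, then some $U\in\mc C$ satisfies $\ul{f_k(U)}=\lim_m\ul{f_k(U^{(m)})}$ for every $k$ for which this limit exists. To see this, let $A_m\in\mc U$ be the set of indices $n\ge m$ at which
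\[
\frac{d(U^{(m)}_1,X_1)}{u\log N}\le\frac1m,\qquad
\Big|\frac{f_k(U^{(m)})}u-\ul{f_k(U^{(m)})}\Big|\le\frac1m\quad(k\le m).
\]
At the index $n$ use $U^{(m(n))}$, where $m(n)$ is the largest $m$ with $n\in A_m$, or $1$ if there is none. Since $m(n)\to\infty$ along $\mc U$, this sequence has the required limits.

Put $\mc M_{-1}=\mc C$, and let $\mc M_k$ be the class of minimizers of $\ul{f_k}$ on $\mc M_{k-1}$. The successive infima are finite, since $\Phi\ge0$ and $|f_k|\le C_k\Phi$. Compactness shows first that each $\mc M_k$ is non-empty, and then that $\mc M=\bigcap_k\mc M_k$ is non-empty. Each $\mc M_k$ is closed under the three operations. Indeed, if $U,V\in\mc M_k$, then by induction $U\oplus V$ and $U\wedge V$ lie in $\mc M_{k-1}$. Both values of $\ul{f_k}$ are therefore at least the minimum, and~\eqref{eq:super} forces equality.

Choose $U\in\mc M$. Replacing it by $U\oplus(-U)$, we may assume that its components are symmetric. Since $\ul{\Phi(U)}\le\ul{\Phi(X)}$, it suffices to prove $\ul{\Phi(U)}\ge\kappa$.

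Put $W=U_1$, and call a sequence $V$ \emph{near} if $\ul{d(V,W)}<\infty$. Sums and fibers of near sequences are near. For near sequences, and for tuples $w$ in $F^*$, define the finite numbers
\[
\eta(V)=\ul{\Ent(V)-\Ent(W)},\qquad\delta(V\|V')=\ul{\Delta(V\|V')},\qquad\ell(w)=\eta(wW).
\]
Let $\mc A$ be the set of all $L(U)$, where $L$ is a form. Its members are near and symmetric. Each $\ul{f_k}$ is constant on $\mc M$, while $wU\in\mc M$ and $L(wU)=wL(U)$. Hence
\begin{equation}\label{eq:mult}
\eta(wV)=\eta(V)+\ell(w)\qquad(V\in\mc A).
\end{equation}
In particular $\ell(ww')=\ell(w)+\ell(w')$, where $ww'$ lists all products of entries. So $\eta(m\star W)$ is a non-decreasing, completely additive function of $m$. Comparing powers of $m$ with powers of $2$ shows that it equals $\frac r2\log m$ for some $r\ge0$. Thus
\begin{equation}\label{eq:hom}
\eta(m\star V)=\eta(V)+\tfrac r2\log m\qquad(V\in\mc A).
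\end{equation}

\medskip\noindent\emph{Step 2: an entropy power inequality.}
We first show that
\begin{equation}\label{eq:doubling}
\delta(V\|V)\ge r/2\qquad\text{for every near }V.
\end{equation}
Start from $(W_0,V_0)=(W,V)$. At each step choose $\circ\in\{\oplus,\wedge\}$ by a fair coin, and put $(W_{k+1},V_{k+1})=(W_k\circ W_k,V_k\circ V_k)$. Each $W_k$ is the first component of a member of $\mc M$, so $\delta(W_k\|W_k)=r/2$. By~\eqref{eq:fibd}, both $\ul{d(W_k,V_k)}$ and $\delta(V_k\|V_k)$ are non-negative supermartingales.

By~\eqref{eq:chain}, $\eta(W_k)-\eta(V_k)$ is a martingale with increments $\pm(r/2-\delta(V_k\|V_k))$. Its absolute value is at most $2\ul{d(W_k,V_k)}$, so it is bounded in $L^1$ and converges almost surely. Its increments therefore tend to zero, which means that $\delta(V_k\|V_k)\to r/2$. Fatou's lemma gives~\eqref{eq:doubling}.

Now let $V,V'$ be near and symmetric, so that $V\wedge V'=V'\wedge V$. Apply~\eqref{eq:fibd} to the pairs $(V,V')$ and $(V',V)$, and bound both terms on the left by~\eqref{eq:doubling}. This gives $\ul{d(V,V')}\ge r/2$, that is,
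\begin{equation}\label{eq:mid}
\eta(V\oplus V')\ge\tfrac12\eta(V)+\tfrac12\eta(V')+\tfrac r2 .
\end{equation}

We also need a conditional version. For $V,Z\in\mc A$ put
\[
\psi(V,Z)=\eta(V\wedge Z)=\eta(V)+\eta(Z)-\eta(V\oplus Z).
\]
By Lemma~\ref{lem:calc}(a), $\psi$ does not decrease when a summand is added to either argument. As a function of the pair $(V,Z)$ it satisfies~\eqref{eq:hom}. It also satisfies~\eqref{eq:mid}, since conditioning gives
\[
\psi(V\oplus V',Z\oplus Z')\ge\eta\big((V\wedge Z)\oplus(V'\wedge Z')\big)
\]
and the two fibers are near and symmetric.

Let $\varphi$ be either $\eta$ on $\mc A$ or $\psi$ on $\mc A^2$. We claim that, for every positive probability vector $\alpha$,
\begin{equation}\label{eq:epi}
\varphi\Big(\bigoplus_jV_j\Big)\ge\sum_j\alpha_j\Big(\varphi(V_j)+\frac r2\log\frac1{\alpha_j}\Big).
\end{equation}
By continuity assume that $\alpha_j=m_j/2^k$ with positive integers $m_j$, and put $m=\prod_jm_j$. Split $m\star\bigoplus_jV_j$ into $2^k$ summands, of which $m_j$ are equal to $(m/m_j)\star V_j$. Applying~\eqref{eq:mid} through $k$ levels and using~\eqref{eq:hom} gives
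\[
\varphi\Big(\bigoplus_jV_j\Big)+\frac r2\log m\ge\sum_j\alpha_j\Big(\varphi(V_j)+\frac r2\log\frac m{m_j}\Big)+\frac{rk}2,
\]
which is~\eqref{eq:epi}.

\medskip\noindent\emph{Step 3: entropy and height.}
Let $w=(c_i)$ and $w'=(c'_j)$ be tuples in $F^*$ of lengths $m$ and $m'$. Say that $w'$ \emph{spans} $w$ if $c_i=\sum_j\varepsilon_{ji}c'_j$ for every $i$, with all $\varepsilon_{ji}\in\{0,\pm1\}$. In that case
\begin{equation}\label{eq:absorb}
\delta\big(wV\,\big\|\,w'(mm'\star V)\big)\le r\qquad(V\in\mc A).
\end{equation}
To prove this, apply the matrix $(\varepsilon_{ji})$ to $m$ independent copies of $V$, and compare the result with a vector of $m'$ independent copies of $mm'\star V$. The linear functional with coefficients $c'_j$ maps these vectors to the two arguments in~\eqref{eq:absorb}. By symmetry, each coordinate of the first vector is a sum of at most $m$ copies of $V$. So Lemma~\ref{lem:calc}(c) and~\eqref{eq:hom} bound the left side by $m'\frac r2\log(1+1/m')\le r$.

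We shall use two consequences:
\begin{align}
\ell(w)&\le\ell(w')+\tfrac r2\log(mm')+r&&\text{if $w'$ spans $w$},\label{eq:span}\\
\delta(kV\|k^2\star V)&\le r&&\text{for integers $k\ge1$ and $V\in\mc A$}.\label{eq:square}
\end{align}
For the second, take $w=(k)$ and let $w'$ consist of $k$ ones.

We now show that there is $\rho\ge0$ such that, uniformly over tuples in $F^*$ of any bounded length,
\begin{equation}\label{eq:height}
\ell(w)=(\rho+o(1))\log\hgt(w)\qquad\text{as }\hgt(w)\to\infty .
\end{equation}
The increment $\ell(1,2,\dots,2^k)-\ell(1,2,\dots,2^{k-1})$, where the entries are powers of two, equals $\delta(W\|2W\oplus\dots\oplus2^kW)$. By Lemma~\ref{lem:calc}(a) it decreases to a limit $\rho\ge0$. Let $\pi_k$ be the tuple of all $2^j\omega_l$ with $0\le j<k$ and $1\le l\le D$. By~\eqref{eq:mult}, $\ell(\pi_k)=\rho k+o(k)$. The tuple $\pi_k$ spans every element of $\mc O$ whose coordinates in the integral basis have magnitude less than $2^k$.

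Scaling does not change $\ell(w)$, so take $w=(c_1,\dots,c_m)$ as in Lemma~\ref{lem:scale}. Put $b=\log\hgt(w)$. Then $\pi_k$ spans $w$ for some $k=b+O(1)$, and~\eqref{eq:span} gives $\ell(w)\le\rho b+o(b)$.

For the lower bound, let $x$ be an entry of $A\pi_{\lfloor2b\rfloor}$. The equation $\sum_iz_ic_i=x$ has a solution $z\in\mc O^m$. It also has a solution $z^*\in(\prod_{v\mid\infty}F_v)^m$ of norm $O(2^b)$: at each $v$, use only an index $i$ for which $|c_i|_v$ is largest. Write $\mb 1_i$ for the coordinate vectors. The real solution space of the homogeneous equation is spanned by the vectors $\omega_l(c_j\mb 1_i-c_i\mb 1_j)$, which lie in $\mc O^m$ and have norm $O(2^b)$. Expand $z-z^*$ in these vectors, and subtract from $z$ the combination given by the integer parts of the coefficients. The result is a solution in $\mc O^m$ of norm $O(2^b)$.

Thus $w\pi_k$ spans $A\pi_{\lfloor2b\rfloor}$ for some $k=b+O(1)$. By~\eqref{eq:mult} and~\eqref{eq:span}, $2\rho b\le\ell(w)+\rho b+o(b)$. This proves~\eqref{eq:height}. The upper bound argument also shows that $\ell$ is bounded on tuples of bounded length and height.

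Finally,~\eqref{eq:square} and~\eqref{eq:hom} give $\ell(1,k)\le\frac r2\log(k^2+1)+r$. Since $\hgt(1,k)=k$, it follows that $\rho\le r$.

\medskip\noindent\emph{Step 4: $\rho\ge1$.}
Write $a=\sum p_le_l/\sum q_le_l$, and let $c=(p,q)\in\Z^{2J}$. This vector varies with $n$, and its entries have magnitude at most $N$. Fix a large integer $Q$. For the finitely many row vectors $x\in\Z^{2J}$ with entries of magnitude less than $Q$, let
\[
A_x=\begin{pmatrix}Q&x\\0&\mathrm{Id}\end{pmatrix}.
\]
Let $\mb W$ consist of $2J+1$ independent copies of $W$, and put $\Theta(A)=\Delta(A\mb W\|\mb W)$. Lemma~\ref{lem:calc}(b),(c) gives $\Theta(AA')\le\Theta(A)+\Theta(A')$ for invertible matrices. Since $\hgt(1,Q,x)=Q$, part (c) and~\eqref{eq:height} give
\[
\ul{\Theta(A_x)}\le\ell(1,Q,x)+Jr=(\rho+o(1))\log Q
\]
as $Q\to\infty$, uniformly in $x$.

Expand $c=\sum_{j<k}Q^jx_j$ in base $Q$ with signed digits, where $k=\lfloor\log N/\log Q\rfloor+1$. The product $A=A_{x_0}\cdots A_{x_{k-1}}$ has first row $(Q^k,c)$. Projecting to the first coordinate gives
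\[
\Ent(cW)-\Ent(W)\le\Delta(Q^kW\oplus cW\|W)\le\Theta(A)\le k\max_x\Theta(A_x).
\]
Take the limit along $\mc U$ and then let $Q\to\infty$. This gives $\ul{(\Ent(cW)-\Ent(W))/\log N}\le\rho$.

Next let $z,z'$ be the values of two independent copies of $W$. Compare the vector $(e_1z,\dots,e_Jz,e_1z',\dots,e_Jz')$ with $2J$ independent copies of $W$, and apply the functional $c$ to both. Lemma~\ref{lem:calc}(a),(c) gives
\[
\Ent(aW\oplus W)=\Ent\Big(\big(\textstyle\sum p_le_l\big)W\oplus\big(\textstyle\sum q_le_l\big)W\Big)\le\Ent(cW)+2\sum_l\Delta(e_lW\|W).
\]
Each $e_lW$ is near, so $\ul{\Delta(aW\|W)/\log N}\le\rho$. On the other hand, the triangle inequality gives
\[
u\log N=\Delta(aX_1\|X_1)\le\Delta(aW\|W)+2d(W,X_1).
\]
Since $U\in\mc C$, we conclude that $\rho\ge1$.

In setting (B) this completes the proof. Inequality~\eqref{eq:epi}, applied with equal weights to each $I_i(U)$, gives $\ul{\Phi(U)}\ge r\kappa\ge\rho\kappa\ge\kappa$. From now on we work in setting (A).

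\medskip\noindent\emph{Step 5: one entropy for each place.}
Write $S=\{v_1,\dots,v_\nu\}$; note that $\nu\ge2$. Let $b_1,\dots,b_g$ list the number $2$ and the cross gains. These are $S$-units. Write $b^{\mb k}=\prod_ib_i^{k_i}$, and choose $R>1$ such that
\[
R^{-T}\le|b^{\mb k}|_v\le R^T\qquad\text{for all $v\in S$, $T\ge1$ and $\mb k\in\{0,\dots,T\}^g$}.
\]
By the $S$-unit theorem, the logarithmic images of the $S$-units form a full lattice in the hyperplane given by the product formula. So for each $l$ there is an $S$-unit $\theta_l$ with $|\theta_l|_{v_l}>R$ and $|\theta_l|_v<1/R$ at the other places of $S$.

Put $Z_l=\theta_l^TW$ and $w_l(\mb k)=(b^{\mb k},\theta_1^T,\dots,\theta_l^T)$. At a place $v_t$ with $t\le l$, the largest entry of $w_l(\mb k)$ is $\theta_t^T$. For $t>l$ it is $b^{\mb k}$. Hence
\begin{equation}\label{eq:affine}
\log\hgt(w_l(\mb k))=T\sum_{t\le l}n_{v_t}\log|\theta_t|_{v_t}+\chi_l(b^{\mb k}),\qquad
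\chi_l(b)=\sum_{t>l}n_{v_t}\log|b|_{v_t}.
\end{equation}
For $V\in\mc A$, an integer $m\ge1$ and $0\le l\le\nu$, define
\[
E_l(V,m)=\lim_T\frac1{T^g}\sum_{\mb k\in\{0,\dots,T-1\}^g}
\Big[\eta\big(b^{\mb k}V\oplus(m\star Z_1)\oplus\dots\oplus(m\star Z_l)\big)-\ell(w_l(\mb k))\Big],
\]
where the limit in $T$ is again taken along $\mc U$. The bracket is bounded uniformly in $T$ and $\mb k$. Indeed, replacing $V$ by $W$ changes it by at most $2\ul{d(V,W)}$, by Lemma~\ref{lem:calc}(a). For $V=W$ it lies between $0$ and $\frac r2\log m$, by~\eqref{eq:hom}.

We have $E_0(V,m)=\eta(V)$. Lemma~\ref{lem:calc}(a) gives
\begin{equation}\label{eq:Emono}
0\le E_l(V\oplus V',m)-E_l(V,m)\le\delta(V'\|V).
\end{equation}
Moreover,
\begin{equation}\label{eq:Ecov}
E_l(b_iV,m)=E_l(V,m)+\rho\chi_l(b_i).
\end{equation}
To see this, use~\eqref{eq:height} and~\eqref{eq:affine} to write the first term in the bracket as $\rho\chi_l(b^{\mb k})$, plus a term independent of $\mb k$, plus an error that is $o(T)$ uniformly on $\{0,\dots,T\}^g$. Replacing $V$ by $b_iV$ shifts $k_i$ by one in this term. The errors telescope along the $i$th coordinate, so their average changes by $o(T)/T$.

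For $v=v_l$ define the \emph{local entropy}
\[
\Psi_v(V,m)=E_{l-1}(V,m)-E_l(V,m)+\tfrac r2\log m .
\]
Then
\begin{equation}\label{eq:decomp}
\eta(V)=E_\nu(V,m)+\sum_{v\in S}\Psi_v(V,m)-\tfrac{\nu r}2\log m .
\end{equation}
Since $\eta(m\star Z_l)=\frac r2\log m$, the number $\Psi_v(V,m)$ is a limit of averages of
\[
\psi\big(b^{\mb k}V\oplus(m\star Z_1)\oplus\dots\oplus(m\star Z_{l-1}),\ m\star Z_l\big)
\]
plus terms that depend on neither $V$ nor $m$. The properties of $\psi$ from Step~2, together with~\eqref{eq:Emono} and~\eqref{eq:Ecov}, give the following.
\begin{enumerate}
\item[(i)] $\Psi_v(V,m)$ is non-decreasing in $m$, and $0\le\Psi_v(V\oplus V',m)-\Psi_v(V,m)\le\delta(V'\|V)$.
\item[(ii)] $\Psi_v(b_iV,m)=\Psi_v(V,m)+\rho n_v\log|b_i|_v$.
\item[(iii)] $\Psi_v(k\star V,km)=\Psi_v(V,m)+\frac r2\log k$.
\item[(iv)] $\Psi_v(\bigoplus_jV_j,\sum_jm_j)\ge\sum_j\alpha_j\big(\Psi_v(V_j,m_j)-\frac r2\log\alpha_j\big)$ for every positive probability vector $\alpha$.
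\end{enumerate}

For $v\mid\infty$ and real $t\ge1$, put
\[
\beta_{j,v}(t)=\Psi_v(U_j,\lfloor t\rfloor)-\frac{r-\rho n_v}2\log t .
\]
This function is bounded above. Indeed, $|2|_v=2$, so (ii), (i),~\eqref{eq:square} and (iii) give
\[
\Psi_v(U_j,4^k)+\rho n_vk=\Psi_v(2^kU_j,4^k)\le\Psi_v(4^k\star U_j,4^k)+r=\Psi_v(U_j,1)+rk+r .
\]
This bounds $\beta_{j,v}(4^k)$, and monotonicity in $m$ covers the other values of $t$.

\medskip\noindent\emph{Step 6: summing over the places.}
Fix a large $t$, and insert~\eqref{eq:decomp} with $m=\lfloor t\rfloor$ into
\[
\ul{\Phi(U)}=\sum_i\mu_i\eta(I_i(U))-\sum_j(1-\mu_j)\eta(U_j).
\]
The terms $\frac{\nu r}2\log m$ cancel. All the matrices $\lambda^v$ have the same marginals, so we may use a different one for each place.

The contribution of $E_\nu$ is non-negative by~\eqref{eq:Emono} and~\eqref{eq:Ecov}, since $\chi_\nu=0$. By (i) and (ii), a finite place $v$ contributes
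\[
\sum_{i\ne j}\lambda^v_{ij}\big[\Psi_v(I_i(U),m)-\Psi_v(U_j,m)\big]\ge\rho n_v\sum_{i\ne j}\lambda^v_{ij}\log|h_{ij}|_v .
\]
At an archimedean place put $\alpha^v_{ij}=\lambda^v_{ij}/\mu_i$. Apply (iv) to $I_i(U)$ with $m_j=\lfloor\alpha^v_{ij}t\rfloor$, noting that $\sum_jm_j\le m$. With (i) and (ii), this shows that $v$ contributes at least
\[
\sum_{i\ne j}\lambda^v_{ij}\Big[\rho n_v\log|h_{ij}|_v+\frac{\rho n_v}2\log\frac1{\alpha^v_{ij}}+\beta_{j,v}(\alpha^v_{ij}t)-\beta_{j,v}(t)\Big].
\]
Hence, for all $t\ge t_0=1/\min\alpha^v_{ij}$,
\[
\ul{\Phi(U)}\ge\rho\kappa+\sum_{v\mid\infty}\sum_{i\ne j}\lambda^v_{ij}\big[\beta_{j,v}(\alpha^v_{ij}t)-\beta_{j,v}(t)\big].
\]
Average this over $[t_0,t_1]$ with respect to $dt/t$. Each error term has the integral
\[
\int_{t_0}^{t_1}\big[\beta(\alpha t)-\beta(t)\big]\frac{dt}t=\int_{\alpha t_0}^{t_0}\beta(t)\frac{dt}t-\int_{\alpha t_1}^{t_1}\beta(t)\frac{dt}t .
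\]
This is bounded below uniformly in $t_1$, because $\beta$ is bounded above. Letting $t_1\to\infty$ gives $\ul{\Phi(U)}\ge\rho\kappa\ge\kappa$, which is the required contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We first translate the main lemma into a bound for the channel.

\begin{lemma}\label{lem:converse}
Consider setting (A) with $\kappa>0$, or setting (B) with rational cross gains. As $N\to\infty$, uniformly over normalized $H$ having a direct gain of size at most $N$,
\[
\DoF(H)\le\frac K2-\frac{\kappa-o(1)}{2\log N}.
\]
\end{lemma}

\begin{proof}
Take $X$, $M$ and $R_i$ from Lemma~\ref{lem:discrete}, and put $\Lambda=KM/2-\sum_iR_i$. We have $R_i\le\Ent(X_i)$ and $R_i\le M-\Ent(I_i)$. Weight these inequalities by $1-\mu_i$ and $\mu_i$, and sum. Since $\sum_i\mu_i=K/2$, we get $\Phi(X)\le\Lambda$.

For $j\ne l$ we also have $R_j+R_l\le M-\Ent(I_j)+\Ent(X_l)\le M$. Averaging over pairs shows that any $K-1$ of the $R_j$ sum to at most $(K-1)M/2$. Thus $R_i\ge M/2-\Lambda$ for every $i$.

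Let $h_{ii}$ have size at most $N$. The triangle inequality and Lemmas~\ref{lem:near} and~\ref{lem:main} give, for $N\ge N_0$,
\begin{align*}
\frac M2-\Lambda\le R_i\le\Delta(h_{ii}X_i\|I_i)
&\le\Delta(X_i\|X_1)+\Delta(h_{ii}X_1\|X_1)+\Delta(X_1\|I_i)\\
&\le\Big(\frac{1+\epsilon}\kappa\log N+O(1)\Big)\Lambda .
\end{align*}
So $\Lambda/M\ge\kappa/(2(1+\epsilon)\log N+O(1))$. This bound does not depend on the accuracy chosen in Lemma~\ref{lem:discrete}, and the claim follows.
\end{proof}

Now fix $G$ as in Theorem~\ref{thm:fixed}. Mix an optimal weight system with a small multiple of the uniform one. By Lemma~\ref{lem:dual}, this gives positive weights with $\kappa$ arbitrarily close to $\gamma(G)$. If $h_{ii}\in F$ has height $N(H)$, then Lemma~\ref{lem:scale}, applied to $(h_{ii},1)$, shows that it has size $O(N(H))$. Lemma~\ref{lem:converse} in setting (A) gives the upper bound on $\DoF(H)$, and Lemma~\ref{lem:achieve} gives the lower bound. The assertions about $\gamma(G)$ were proved in Lemma~\ref{lem:dual}. \qed

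\subsection{Proof of Theorem~\ref{thm:integer}}

Put $\vartheta=(K-1)/(K-2)$. The claimed loss is asymptotic to $\frac K4\log(K-1)/(2\log B^\vartheta)$. Our task is therefore to show that $B^\vartheta$ is the relevant size of the direct gains.

\medskip\noindent\emph{Construction.}
For large $B$, choose distinct primes $b_0\in[B/2,B]$ and $b_1,\dots,b_K\in[\frac12B^{1/(K-2)},B^{1/(K-2)}]$. Let
\[
h_{ii}=b_0,\qquad h_{ij}=\frac{b_1\cdots b_K}{b_ib_j}\quad(i\ne j).
\]
These are integers between $1$ and $B$. Multiply row $i$ by $b_i$ and column $j$ by $b_j/(b_1\cdots b_K)$. All cross gains become $1$. The $i$th direct gain becomes $b_0b_i^2/(b_1\cdots b_K)$, which has height at least $b_0b_i\ge B^\vartheta/4$. Lemmas~\ref{lem:dual} and~\ref{lem:achieve} give the required lower bound on the maximum.

\medskip\noindent\emph{Converse.}
Let $H$ have non-zero integer entries of magnitude at most $B$. For distinct $i,j,l$ put
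\[
z_i(j,l)=\frac{h_{ij}h_{li}}{h_{lj}} .
\]
For each $i$ fix one such number $z_i$, and let $a_i=h_{ii}/z_i$. Then $\hgt(a_i)\le B^2$, and $a_i$ is invariant under row and column scalings. So the $i$th normalized direct gain is $a_i$ times a fixed Laurent monomial in the normalized cross gains. For $K=3$ we have $\vartheta=2$, and Lemma~\ref{lem:converse} in setting (B) completes the proof.

Let $K\ge4$, and fix $0<\epsilon<1/(2K-4)$. Call $h_{ij}h_{lm}/(h_{im}h_{lj})$, with four distinct indices, a \emph{cross ratio}. Cross ratios are also invariant under scalings. Let $T\le B^2$ be the largest of their heights. We distinguish two cases.

\smallskip\noindent\emph{Case 1: $T\ge B^\epsilon$.}
Let $t$ be a cross ratio of height $T$, with denominator $w$ in lowest terms. Write $a_1=p/q$ with $|p|,|q|\le B^2$. Put $m=\lceil2/\epsilon^2\rceil$ and $N=\lfloor T^{1/2+\epsilon}\rfloor<T$.

There are $(N+1)^{2m}\ge T^mB^4$ pairs $(f,g)$ of polynomials of degree less than $m$ with coefficients in $\{0,\dots,N\}$. The integer $w^{m-1}(qf(t)-pg(t))$ takes at most $5mB^2T^m$ values. For large $B$, two pairs give the same value. Their difference is a non-zero pair $(f,g)$, with coefficients of magnitude at most $N$, such that $qf(t)=pg(t)$.

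By the rational root theorem, a non-zero integer polynomial whose coefficients are smaller than $T$ in magnitude does not vanish at $t$. Since $pq\ne0$, both $f(t)$ and $g(t)$ are non-zero. Thus $a_1=f(t)/g(t)$, and $N\le B^{1+2\epsilon}\le B^\vartheta$.

\smallskip\noindent\emph{Case 2: $T<B^\epsilon$.}
Changing one argument of $z_i(j,l)$ multiplies it by a cross ratio. Since $K\ge4$, any two choices of $(j,l)$ are joined by at most three such changes. Also $z_i(j,l)z_j(i,l)=h_{ij}h_{ji}$. Hence
\[
z_iz_j=\tau_{ij}h_{ij}h_{ji}\qquad\text{with }\hgt(\tau_{ij})\le T^6 .
\]
For the places $v$ of $\Q$, put
\[
\beta_v=\mb 1_{\{v=\infty\}}\log B+\tfrac12\max_{i\ne j}\log^+|\tau_{ij}|_v,\qquad c_{i,v}=\log|z_i|_v-\beta_v .
\]
Then $\beta=\sum_v\beta_v\le(1+3K^2\epsilon)\log B$, and $c_{i,v}+c_{j,v}\le0$ for $i\ne j$. At each place, therefore, at most one $c_{i,v}$ is positive, and
\[
(K-2)\sum_ic_{i,v}^+\le-\sum_ic_{i,v}.
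\]
By the product formula, the right sides sum over $v$ to $K\beta$. So $\sum_vc^+_{i,v}\le\beta/(K-2)$ for some $i$. Since $\log|h_{ii}|_v\le\beta_v$, for this $i$ we have
\[
\log\hgt(a_i)=\sum_v\log\max\{|h_{ii}|_v,|z_i|_v\}\le\beta+\sum_vc^+_{i,v}\le\vartheta(1+3K^2\epsilon)\log B .
\]

\smallskip
In both cases some normalized direct gain has size at most $B^{\vartheta(1+3K^2\epsilon)}$, with respect to a list of Laurent monomials that depends only on $K$ and $\epsilon$. Apply Lemma~\ref{lem:converse} in setting (B). Letting $B\to\infty$ and then $\epsilon\to0$ proves the theorem. \qed

\section{The 3-user GIFC as an example}\label{sec:example}

A normalized three-user channel has the form
\[
H=\begin{pmatrix}h_{11}&1&1\\1&h_{22}&1\\1&t&h_{33}\end{pmatrix},
\]
where $t$ is the scaling invariant $h_{13}h_{32}h_{21}/(h_{12}h_{23}h_{31})$. For every non-zero real algebraic $t$ we claim that
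\begin{equation}\label{eq:three}
\gamma(G)=\frac34\sum_{v\mid\infty}n_v\log\big(1+|t|_v^{2/3}\big)+\frac12\sum_{v\nmid\infty}n_v\log^+|t|_v .
\end{equation}

For the upper bound, put $\tau_v=\frac13\log|t|_v$ and $(s_{1,v},s_{2,v},s_{3,v})=(2\tau_v,0,\tau_v)$. The product formula gives $x_j=0$ for every $j$, and
\[
y_1=y_2=y_3=y:=\sum_vn_v\log\|(1,2^{\tau_v})\|_v .
\]
Subtracting $y/2$ from every archimedean $s_{j,v}$ gives the objective $3y/2$, which is the right side of~\eqref{eq:three}.

For the lower bound, give the positions $(1,3)$, $(3,2)$ and $(2,1)$ the weight $\alpha_v/2$, and give the other three off-diagonal positions the weight $(1-\alpha_v)/2$. This is a weight system with $\mu_i=1/2$. Apart from the factor $n_v$, the place $v$ contributes $\frac12\alpha_v\log|t|_v$ to $\kappa$, together with $\frac34$ times the binary entropy of $\alpha_v$ if $v\mid\infty$. Maximizing over each $\alpha_v\in[0,1]$ gives~\eqref{eq:three}.

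For $t=p/q$ in lowest terms, the finite places contribute $\frac12\log|q|$. Hence
\[
\gamma(G)=\tfrac34\log\big(|p|^{2/3}+|q|^{2/3}\big),
\]
and Theorem~\ref{thm:fixed} gives Corollary~\ref{cor:three}. For instance, $(3/2-\DoF(H))\log N(H)$ tends to $3/8$ when $t=1$, and to about $2.87$ when $t=1001/1000$. The sensitivity to arithmetic found in~\cite{EO} thus appears again in the coefficient of the loss.

\section{Conclusion}\label{sec:conclusion}

For fully connected, real, scalar GIFCs with a fixed number $K\ge3$ of users, we have found the leading term of the gap to $K/2$ in two regimes. In the first, algebraic cross gains are fixed and the heights of the direct gains grow. In the second, the channel is the best one with integer gains bounded by a growing $B$. In both, discretized Gaussians on fractional ideals, with time sharing, are optimal to this order.

Several questions remain. The converse uses compactness, so it gives no explicit height beyond which the approximation is accurate, and it does not determine the degrees-of-freedom of an individual rational channel. We have also not determined the constant for fixed transcendental cross gains. There, the degree of an expression for a direct gain matters along with its coefficients, as it does for the sum-difference exponents in~\cite{Tao25,Li}.

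\end{document}
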